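# AN UPPER BOUND THEOREM FOR THE LINEAR COMPLEMENTARITY PROBLEM WITH EXACT ORDER MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $n\times n$ P-matrix of exact order $k$, the principal minors of the $k$ largest orders are negative and the others are positive. In an N-matrix of exact order $k$ these signs are reversed, and we then assume $n\ge k+3$. For each fixed $k\ge1$ we show that the largest number of solutions of a linear complementarity problem with a matrix $A$ of either kind is $\Theta(n^{\lfloor k/2\rfloor})$. The proof rests on a description of the vectors whose signs $A$ reverses. This description also shows, for every $k$, that the matrix games $A$ and $A^T$ have nonzero values of the same sign, and that $-A$ is a Q-matrix exactly when these values are negative. When $k$ is part of the input, deciding whether a solution exists is NP-hard, even for symmetric matrices.

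*Key words.* Linear complementarity problem, exact order matrices, number of solutions, sign reversal, minimax value, Q-matrix.

## 0. Notation

We put $[n]=\{1,\dots,n\}$ and $\bar J=[n]\setminus J$. The submatrix of $A$ with rows $J$ and columns $K$ is $A_{JK}$, and the empty determinant is $1$. The unit vectors are $e_1,\dots,e_n$, and their sum is $e$. Inequalities between vectors or matrices are entrywise. In §§2–5, whenever a matrix $A$ and a vector $x$ are under discussion, $y$ stands for $Ax$. The value of the matrix game $A$ is $v(A)=\max_x\min_i(Ax)_i$, where $x$ ranges over probability vectors.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,A)$ asks for $w,z$ with

$$w=q+Az,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0.$$

If it is solvable for every $q$, then $A$ is a *Q-matrix*.

The signs of the principal minors of $A$ can restrict the number of solutions severely. When they are all positive ($A$ is a *P-matrix*), there is exactly one solution (Samelson, Thrall and Wesler 1958). When they are all negative ($A$ is an *N-matrix*), there are at most three (Kojima and Saigal 1979). Mohan, Parthasarathy and Sridhar (1994) placed these two classes at the bottom of a hierarchy.

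DEFINITION 1.1. Let $1\le k\le n$. We call $A$ a *P-matrix of exact order $k$* if its principal minors of orders $1,\dots,n-k$ are positive and those of higher order are negative. It is an *N-matrix of exact order $k$* if these signs are reversed. **For N-matrices of exact order $k$ we always assume $n\ge k+3$.** A *matrix of exact order $k$* is a matrix of either kind.

The size restriction is the one those authors use. They counted the solutions for $k=1$. For $k=2$ they characterized the Q-matrices, proved that $v(A)$ and $v(A^T)$ are nonzero and agree in sign, and partly settled when $-A$ is a Q-matrix. They gave algorithms for several subclasses and left the corresponding problems for general $k$ open. Sridhar (1996) then proved that, for $n\ge k+3$, a matrix of exact order $k$ is a Q-matrix if and only if its degree is $\pm1$. Together with a count of possible supports, this gives $O(n^{k-1})$ solutions for nondegenerate $q$. We know of no better earlier bound.

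Our main result is that **for fixed $k\ge1$, the largest number of solutions is $\Theta(n^{\lfloor k/2\rfloor})$**, for either kind of matrix (Theorems 4.1 and 6.1). This is the order of magnitude in McMullen's (1970) upper bound theorem for the vertices of a $k$-dimensional polytope with $n$ facets. Our counting step adapts Seidel's (1995) proof of the asymptotic form of that theorem. Here, however, no $k$-dimensional polytope is given, and a nonsymmetric matrix provides no objective function to tell "up" from "down." Most of the work lies in extracting such a direction from the signs of the minors.

We do this through sign reversal. For a class of matrices that includes all those of exact order, each change of sign in the sequence of principal minors contributes exactly two opposite components to the set of reversed vectors (Theorem 3.1). The precedents are the sign reversal theorems for N-matrices (Parthasarathy and Ravindran 1990, Mohan and Sridhar 1992) and for N-matrices of exact order 1 (Olech, Parthasarathy and Ravindran 1991).

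Known facts are collected in §2. Sign reversal is studied in §3, and the upper bound is proved in §4. In §5 we show, for every matrix of exact order, that $v(A)v(A^T)>0$ and that $-A$ is a Q-matrix if and only if $v(A)<0$. In §6 we construct symmetric examples that attain the upper bound up to a factor depending only on $k$. In §7 the same construction shows that deciding solvability is NP-hard when $k$ may grow.

## 2. Preliminaries

The set of vectors whose signs $A$ *reverses* is

$$\mathcal R(A)=\{x\ne0:\ x_iy_i\le0\text{ for all }i\}.$$

It is the union, with the origin removed, of the pointed polyhedral cones

$$K_s=\{x:\ s_ix_i\ge0\ge s_iy_i\text{ for all }i\},\qquad s\in\{\pm1\}^n .$$

If $(w,z)$ and $(w',z')$ are distinct solutions of LCP$(q,A)$, then $z'-z\in\mathcal R(A)$. By the *support* of a solution we mean $\{i:z_i>0\}$.

The next two theorems can be found in Cottle, Pang and Stone (1992).

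THEOREM 2.1 (Gale and Nikaido 1965; Samelson, Thrall and Wesler 1958). *If $A$ is a P-matrix, then $\mathcal R(A)$ is empty, and LCP$(q,A)$ has a unique solution, which depends continuously on $q$.*

THEOREM 2.2. *Suppose no principal minor of $A$ is zero. Call $q$ nondegenerate if every solution of LCP$(q,A)$ has $w+z>0$. Such vectors are dense. The sum of $\operatorname{sgn}\det A_{JJ}$ over the supports $J$ of the solutions has the same value, $\deg A$, for all of them. If $\deg A\neq0$, then $A$ is a Q-matrix.*

DEFINITION 2.1. Suppose that, for $0\le j\le n$, all principal minors of $A$ of order $j$ have the same sign $\epsilon_j\in\{\pm1\}$. An index $m$ with $\epsilon_m\ne\epsilon_{m+1}$ is a *break*. We call $A$ *separated* if it has this form and any two breaks differ by at least 3.

A P-matrix of exact order $k$ has the single break $n-k$. An N-matrix of exact order $k$ has the breaks $0$ and $n-k$. Both are separated.

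Let $I,L\subseteq[n]$ be disjoint, and let $T$ consist of the remaining indices. For a separated matrix $A$, define the *reduced matrix*

$$A[I,L]=A_{TT}-A_{TI}(A_{II})^{-1}A_{IT}.$$

The map $x\mapsto x_T$ identifies the subspace $\{y_I=0,\ x_L=0\}$ with $\mathbb R^T$, and on this subspace $y_T=A[I,L]x_T$. So it identifies the part of $\mathcal R(A)$ in the subspace with $\mathcal R(A[I,L])$. We make this identification without comment. Reductions may be performed one index at a time, in any order.

By Schur's formula, the principal minors of $A[I,L]$ of order $j$ have sign $\epsilon_{|I|}\epsilon_{|I|+j}$. Hence $A[I,L]$ is separated. Its breaks are the numbers $m-|I|$, where $m$ is a break of $A$ with $|I|\le m<n-|L|$.

## 3. Sign reversal

Throughout this section $A$ is separated. We first attach a break to every reversed vector.

LEMMA 3.1. *To every separated matrix $A$ one can assign a function $\ell_A$ from $\mathcal R(A)$ to the set of breaks of $A$ so that:*

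(a) *$\ell_A$ is constant on each $K_s\setminus\{0\}$;*

(b) *$\ell_A(x)=|I|+\ell_{A[I,L]}(x)$ whenever $I\cap L=\emptyset$, $y_I=0$ and $x_L=0$.*

PROOF. We use induction on $n$. If there is no break, then $\mathcal R(A)$ is empty. If $m$ is the only break, put $\ell_A\equiv m$. Then (b) holds because $m-|I|$ is the only possible break of $A[I,L]$.

Suppose there are at least two breaks, so that $n\ge4$. For each of the $2n$ linear forms $f\in\{x_i,y_i\}$, formula (b) with $|I|+|L|=1$ defines a function $\ell_f$ on $\mathcal R(A)\cap\{f=0\}$. By induction, $\ell_f$ is constant on the nonzero points of each $K_s\cap\{f=0\}$.

We claim that these functions agree wherever two of them are defined. For forms with different indices this follows from the induction hypothesis, since both values are computed from the same matrix of order $n-2$. Now let $0\ne x\in K_s$ with $x_i=y_i=0$. The subspace $W=\{x_i=y_i=0\}$ has dimension at least 2, so there is a path in $W\setminus\{0\}$ from $x$ to $-x\notin K_s$. Where the path leaves $K_s$, we find a nonzero point of $K_s\cap W$ at which a form $g$ with index other than $i$ vanishes. At that point $\ell_{x_i}=\ell_g=\ell_{y_i}$. Both $\ell_{x_i}$ and $\ell_{y_i}$ are constant on $(K_s\cap W)\setminus\{0\}$, so they agree at $x$. This proves the claim.

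Thus $\ell_A$ is defined, and satisfies (b), at all reversed vectors where some form vanishes. If $K_s$ has empty interior, it lies in one hyperplane $\{f=0\}$, and (a) holds. Otherwise its boundary, with the origin removed, is connected. This set is covered by finitely many relatively closed sets on each of which $\ell_A$ is constant. So $\ell_A$ is constant there, and we give it the same value in the interior of $K_s$. □

We call $\ell(x)=\ell_A(x)$ the *level* of $x$. By (a) it is locally constant on $\mathcal R(A)$. By (b), a vector of level $m$ satisfies

$$|\{i:y_i=0\}|\le m,\qquad |\{i:x_i=0\}|\le n-1-m. \tag{3.1}$$

LEMMA 3.2. *At any point of $\mathcal R(A)$, the forms among $x_1,\dots,x_n,y_1,\dots,y_n$ that vanish are linearly independent. On an extreme ray of any $K_s$, equality holds in both parts of (3.1).*

PROOF. The forms that vanish on an extreme ray have rank $n-1$, and by (3.1) there are at most $n-1$ of them. This proves both assertions on extreme rays. For any other nonzero point of $K_s$, take an extreme ray of the smallest face containing it. Every form that vanishes at the point vanishes on that ray. □

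We may therefore perturb a reversed vector so as to give its vanishing forms any small values we wish. In particular, every nonzero $K_s$ has interior points. Since $-K_s=K_{-s}$ and the level can be read from an extreme ray, we also have $\ell(-x)=\ell(x)$.

THEOREM 3.1. *Let $A$ be separated, with $r$ breaks.*

(i) *For every positive diagonal matrix $D$, the matrix $D^{-1}A$ has exactly $r$ negative eigenvalues. They are simple, and each break is the level of the eigenvectors of exactly one of them.*

(ii) *For each break $m$, the vectors of level $m$ form exactly two connected components of $\mathcal R(A)$, which are negatives of each other.*

PROOF. (i) The coefficient of $t^{n-j}$ in $\det(A+tD)$ has sign $\epsilon_j$. By Descartes' rule there are at most $r$ positive roots, counted with multiplicity. The nonzero null vectors at a positive root lie in $\mathcal R(A)$. They all have the same level, since $\ell$ is even and locally constant. Let $G$ be the set of $D$ for which every break is the level of some root. It suffices to show that $G$ contains all positive diagonal matrices.

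The set $G$ is relatively closed. Indeed, along a convergent sequence of positive diagonal matrices with positive limit, the roots stay in a compact subset of $(0,\infty)$, and the unit vectors of each level form a compact set. The set $G$ is open because, for $D\in G$, the roots are simple and persist under perturbation, together with their levels.

To see that $G$ is nonempty, take $D=\operatorname{diag}(\theta,\theta^2,\dots,\theta^n)$ and let $\theta\to\infty$. For a break $m$, put $t=\lambda\theta^{-m-1}$ and divide each row $i>m+1$ of $A+tD$ by $t\theta^i$. The determinant tends to

$$\det A_{[m+1][m+1]}+\lambda\det A_{[m][m]},$$

which changes sign at some $\lambda_0>0$. So there are roots with $\lambda\to\lambda_0$. Every limit point of their unit null vectors lies in $\mathcal R(A)$, has $y_i=0$ for $i\le m$, and has $x_i=0$ for $i>m+1$. By (3.1) it has level $m$. Hence $D\in G$ for large $\theta$. The positive diagonal matrices form a connected set, so (i) follows.

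(ii) The eigenline of level $m$ depends continuously on $D$, which ranges over a convex set. We can therefore choose a unit vector $u(D)$ on it continuously. By continuity, $u(cD)=u(D)$ for $c>0$.

Call a vector $x$ of level $m$ *regular* if $x$ and $y$ have the same zero coordinates. Equivalently, $(A+D)x=0$ for some positive diagonal $D$, and then $x=\lambda u(D)$. The set of such $D$ is convex, so $o(x)=\operatorname{sgn}\lambda$ depends only on $x$.

Let $x\in K_s$ be regular and let $x'$ be interior to $K_s$. Along the segment from $x'$ to $x$, the matrix $\operatorname{diag}(-y_i/x_i)$ is continuous and has a positive limit at $x$. Hence $o(x)=o(x')$. So $o$ is constant on the regular points of each $K_s$.

Suppose $K_s$ and $K_{s'}$ share a point of level $m$. At each index where exactly one of $x_i,y_i$ vanishes, we have $s_i=s_i'$. By Lemma 3.2 we can make these forms nonzero, with the signs both cones require, while keeping all other zeros. Thus the two cones share a regular point.

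It follows that $o$ extends to an odd, locally constant function on all vectors of level $m$. The positive multiples of the vectors $u(D)$ form a connected dense subset of $\{o=1\}$. This proves (ii). □

REMARK 3.1. That an N-matrix has exactly one negative eigenvalue is due to Parthasarathy and Ravindran (1990). For other uses of Descartes' rule with signed principal minors, see González-Vega, Sendra and Sendra (2023). The separation hypothesis cannot be dropped. The circulant matrix with first row $(-1,2,5)$ has the breaks $0$ and $2$, and its only real eigenvalue is $6$.

Fix a break $m$ and one of its two components. We call the vectors in that component *forward*. If $|I|\le m<n-|L|$, the forward vectors with $y_I=0$ and $x_L=0$ form one of the two components of level $m-|I|$ for $A[I,L]$. This is because those two components are connected and opposite.

LEMMA 3.3. (a) *For each $J$ with $|J|=m+1$ there is $X^J\in\{\pm1\}^J$ such that the forward vectors with $x_{\bar J}=0$ are exactly the nonzero points of the simplicial cone*

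$$\Delta_J=\{x:\ x_{\bar J}=0,\ \ X^J_iy_i\le0\ (i\in J)\}.$$

*Each of them has $\operatorname{sgn}x_J=X^J$.*

(b) *For each $B$ with $|B|=m$ there is $Y^B\in\{\pm1\}^{\bar B}$ such that the forward vectors with $y_B=0$ are exactly the nonzero points of the simplicial cone*

$$\{x:\ y_B=0,\ \ Y^B_ix_i\ge0\ (i\notin B)\}.$$

*Each of them has $\operatorname{sgn}y_{\bar B}=-Y^B$.*

PROOF. The forward vectors with $x_{\bar J}=0$ form a nonempty connected set. By (3.1), no $x_i$ with $i\in J$ vanishes on it. So $\operatorname{sgn}x_J$ has a constant value $X^J$, and the set lies in $\Delta_J\setminus\{0\}$, where it is closed. It is also open there: a nearby point of $\Delta_J$ still has $\operatorname{sgn}x_J=X^J$, so it is reversed and hence forward. Since $\Delta_J\setminus\{0\}$ is connected, (a) follows. Part (b) is proved in the same way, using the first inequality in (3.1). □

The next lemma plays the role that orthogonality of circuits and cocircuits plays for oriented matroids.

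LEMMA 3.4. *If $x$ is forward and $|B|=m$, then $Y^B_ix_i>0$ for some $i\notin B$.*

PROOF. We use induction on $m$. For $m=0$ this follows from Lemma 3.3(b).

Let $m\ge1$ and suppose that a forward vector $x\in K_s$ has $Y^B_ix_i\le0$ for all $i\notin B$. Choose $j\in B$. By Lemma 3.2 we may perturb $x$ within $K_s$ so that $x_j\ne0$, without changing the sign of any other $x_i$.

Write $x$ as a sum of vectors on extreme rays of $K_s$. One summand has a nonzero $j$th coordinate. Its support $J$ has $m+1$ elements, and on $J$ its signs are those of $x$. Hence $X_i^JY^B_i<0$ for $i\in J\setminus B$.

The cone $\Delta_J$ has dimension at least 2, so it contains a nonzero vector with $y_j=0$. This vector contradicts the induction hypothesis for the matrix $A[\{j\},\emptyset]$, the break $m-1$ and the set $B\setminus\{j\}$. □

REMARK 3.2. These sign vectors form a familiar structure. Let

$$C=\{s\in\{\pm1\}^n:\ s_{\bar B}=Y^B\text{ for some }B\}.$$

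For every set of at most $m$ coordinates, $C$ contains a subcube with exactly those coordinates free. By Lemma 3.4, no member of $C$ restricts to $-X^J$ on an $(m+1)$-set $J$. The sandwich lemma (see Chalopin et al. 2022) states that $|C|$ is at least the number of sets that are free in some subcube of $C$, and at most the number of sets on which $C$ realizes all patterns. Hence $|C|=\sum_{j\le m}\binom nj$. Thus $C$ is a *maximum class* of Vapnik–Chervonenkis dimension $m$, like the set of regions cut out by $n$ generic hyperplanes in $\mathbb R^m$.

## 4. The number of solutions

Put

$$H(n,k)=\sum_{j=0}^k\binom{n}{\min(j,\,k-j)}.$$

For fixed $k$ this is $O(n^{\lfloor k/2\rfloor})$.

THEOREM 4.1. *Let $q\in\mathbb R^n$ be arbitrary.*

(i) *If $A$ is a P-matrix of exact order $k$, then LCP$(q,A)$ has at most $2H(n,k)+1$ solutions.*

(ii) *If $A$ is an N-matrix of exact order $k$, with $n\ge k+3$, then LCP$(q,A)$ has at most $4H(n,k)+3$ solutions.*

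PROOF. Let $m=n-k$, the largest break, and choose its forward component. Call a solution *short* if its support has at most $m$ elements, and *long* otherwise.

*Short solutions.* For each short solution, choose an $m$-set $B$ containing its support. The vector $Y^B$ has $k$ entries. Put $\sigma=1$ if at most $k/2$ of them are positive, and $\sigma=-1$ otherwise. The *label* of the solution is the pair $(\sigma,E)$, where

$$E=\{i\notin B:\ Y^B_i=\sigma\}.$$

There are at most $H(n,k)$ labels.

Suppose distinct short solutions $(w,z)$ and $(w',z')$, with chosen sets $B$ and $B'$, have the same label. Let $x=\sigma(z'-z)$. For $i\notin B$ we have $z_i=0$, so

$$Y^B_ix_i=\sigma Y_i^Bz_i'.$$

If $i\in E$, then $i\notin B'$ and this number is zero. If $i\notin E$, it equals $-z_i'\le0$. By Lemma 3.4, $x$ is not forward. Exchanging the two solutions shows that $-x$ is not forward either. Hence $z'-z$ does not have level $m$.

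In case (i) there is no other level, so there are at most $H(n,k)$ short solutions.

In case (ii) the difference might have level $0$. Choose a forward component for the break $0$, and let $Y^\emptyset$ be the vector given by Lemma 3.3(b). To each solution with $z\neq0$, attach as a further label the sign $Y^\emptyset_i$, for one index $i$ in its support. Suppose two such solutions receive the same sign, from indices $i$ and $i'$. Then $y=w'-w$ has $y_i\ge0\ge y_{i'}$. A vector of level $0$ has $\operatorname{sgn}y=\pm Y^\emptyset$, so $z'-z$ does not have level $0$. Hence there are at most $2H(n,k)$ short solutions with $z\ne0$.

*Long solutions.* Let $J$ be the support of a long solution. If we impose $w_J=0$ and leave $z_J$ free, the remaining conditions form an LCP with matrix $A[J,\emptyset]$. This matrix has no break, so it is a P-matrix (or is empty). By Theorem 2.1, the solution persists as a long solution under small changes of $q$. To bound the number of long solutions, we may therefore assume that $q$ is nondegenerate.

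Take a nondegenerate vector $q^0=-Az^0$ with $z^0>0$. It has the long solution $(0,z^0)$. If $(w',z')$ were another long solution, then $A(z'-z^0)=w'$ would have more than $m$ zeros, contrary to (3.1). So $q^0$ has exactly one long solution.

In case (i), short solutions contribute $+1$ to the degree and long ones contribute $-1$. Evaluating at $q^0$ gives $\deg A\ge-1$. Hence there are at most $H(n,k)+1$ long solutions.

In case (ii), the long solutions and the solution with $z=0$, if present, contribute $+1$, and the others contribute $-1$. Evaluating at $q^0$ gives $\deg A\le2$. Hence there are at most $2H(n,k)+2$ long solutions.

Adding the counts proves the theorem. □

## 5. The value of the game and the matrix $-A$

Let $A$ be separated, and again fix a break $m$ and its forward component. For $|B|=m$ and $j\notin B$, let $r^{B,j}$ span the extreme ray of $\Delta_{B\cup\{j\}}$ on which $y_B=0$. This vector is complementary except at $j$: it has $x_iy_i=0$ for $i\neq j$, and $x_jy_j<0$.

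LEMMA 5.1. *If $K_s$ contains a forward vector, then for every $j\in[n]$ it contains some $r^{B,j}$.*

PROOF. We shall express the number of these rays as the trace of a nonzero projection.

Let $e_B$, $|B|=m$, be the standard basis of $\bigwedge^m\mathbb R^n$. Let $\partial$ be the simplicial boundary operator, so that $\partial1=0$ and $\partial(e_i\wedge\alpha)=\alpha-e_i\wedge\partial\alpha$. Let $Z$ be its kernel in $\bigwedge^m\mathbb R^n$. The elements $\partial(e_j\wedge e_B)$ with $j\notin B$ form a basis of $Z$. The coordinate of a cycle along $\partial(e_j\wedge e_B)$ is its coefficient of $e_B$.

For each $s\in\{\pm1\}^n$, let $Z_s\subseteq Z$ consist of the cycles that involve only sets $B$ with $Y^B=s_{\bar B}$.

*Step 1. The subspaces $Z_s$ are linearly independent.* We prove this for every $m$ and every family of sign vectors $Y^B$, by induction on $n$. The case $n=0$ is trivial.

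Suppose $\sum_s\zeta_s=0$ with $\zeta_s\in Z_s$. Write $\zeta_s=\alpha_s+e_n\wedge\beta_s$, where $\alpha_s$ and $\beta_s$ do not involve $e_n$. Then

$$\beta_s=-\partial\alpha_s,\qquad \sum_s\alpha_s=0,\qquad\sum_s\beta_s=0.$$

Write $s=(s',\pm)$. The induction hypothesis, applied to the family $(Y^{B\cup\{n\}})$, gives $\beta_{s',+}+\beta_{s',-}=0$ for every $s'$. So $\alpha_{s',+}+\alpha_{s',-}$ is a cycle. It vanishes by the induction hypothesis, applied to the vectors $Y^B$, $n\notin B$, with their last entries removed. Its two summands involve different sets $B$, distinguished by $Y^B_n$. Hence every $\alpha_s$ is zero, and so is every $\beta_s$.

*Step 2. Cycles from polytopes.* For $|J|=m+1$, let $T_J$ be an oriented $m$-simplex that is a cross-section of $\Delta_J$. By Lemma 3.2, each nonempty set $T_J\cap K_s$ is a simple $m$-polytope. In the affine hull of $T_J$ it is given by the inequalities $f_i=-s_iy_i\ge0$, $i\in[n]$. At each vertex exactly $m$ of these functions vanish, say $f_{i_1},\dots,f_{i_m}$, and their gradients are independent. Define

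$$\zeta^J_s=\sum_{\text{vertices}}\operatorname{sgn}\det(\nabla f_{i_1},\dots,\nabla f_{i_m})\ e_{i_1}\wedge\dots\wedge e_{i_m}.$$

For $m=0$ the single term is $1$, and for an empty polytope the sum is $0$.

Different vertices have different index sets, so $\zeta^J_s\ne0$ when the polytope is nonempty. The terms of $\partial\zeta^J_s$ correspond to the ends of the edges. The two ends of an edge cancel, because the additional functions that vanish at them increase in opposite directions along the edge. Finally, a vertex with index set $B$ is a forward vector of $K_s$ with $y_B=0$, so $Y^B=s_{\bar B}$. Thus $\zeta_s^J\in Z_s$.

*Step 3. The trace.* Let $J=B\cup\{j\}$, and sum $\zeta_s^J$ over all $s$. If the index set of a vertex contains some $i\notin J$, then $x_i=y_i=0$ there. The same point is a vertex when $s_i$ is reversed, and the two terms cancel. Only the vertices of $T_J$ survive, and each of them lies in exactly one $K_s$. Among their index sets, only $B$ avoids $j$. With a suitable orientation of $T_J$, we obtain

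$$\sum_s\zeta^{B\cup\{j\}}_s=\partial(e_j\wedge e_B).$$

Together with Step 1, this shows that $Z=\bigoplus_sZ_s$. The associated projection onto $Z_s$ sends $\partial(e_j\wedge e_B)$ to $\zeta_s^{B\cup\{j\}}$. In that cycle, the coefficient of $e_B$ is $1$ if $r^{B,j}\in K_s$ and $0$ otherwise. Taking the trace gives

$$\dim Z_s=|\{B:\ j\notin B,\ r^{B,j}\in K_s\}|. \tag{5.1}$$

If $K_s$ contains a forward vector, then any extreme ray of $K_s$ lies in some $\Delta_J$, by Lemma 3.2. Step 2 gives $Z_s\neq\{0\}$, and the lemma follows from (5.1). □

THEOREM 5.1. *Let $A$ be separated; in particular, $A$ may be any matrix of exact order. The following are equivalent.*

(i) $v(A)\le0$.

(ii) $v(A)<0$.

(iii) $v(A^T)<0$.

(iv) *There are $B\subset[n]$ and $j\notin B$ such that, with $J=B\cup\{j\}$, we have $(A_{JJ})^{-1}<0$ and $A[B,\emptyset]<0$.*

(v) $\deg(-A)\ne0$.

(vi) *$-A$ is a Q-matrix.*

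*In particular, $v(A)v(A^T)>0$.*

PROOF. By the minimax theorem, $v(A^T)\le0$ if and only if $K_e\ne\{0\}$. Call this condition $(*)$.

Assume $(*)$. Let $m$ be the level of the nonzero points of $K_e$, and declare their component forward. Fix $j$. By Lemma 5.1, $K_e$ contains some $r^{B,j}$. Then $X^{B\cup\{j\}}$ and $Y^B$ are positive, and Lemma 3.3 gives (iv).

Conversely, given (iv), define $x_J$ to be minus the column of $(A_{JJ})^{-1}$ indexed by $j$, and put $x_{\bar J}=0$. Then $x_J>0$, $y_B=0$ and $y_{\bar B}=A[B,\emptyset]x_{\bar B}<0$. So $(*)$ holds.

Assume $(*)$ again, and consider LCP$(-e_j,-A)$. Any solution $x$ has $y=-w-e_j$. So $x$ is a nonzero point of $K_e$, with $x_iy_i=0$ for all $i\ne j$. By (3.1) there are no further zeros. The solution is therefore nondegenerate and is a positive multiple of some $r^{B,j}$. Conversely, each $r^{B,j}$ in $K_e$ gives one solution. There is at least one, and all of them contribute the same sign $(-1)^{m+1}\epsilon_{m+1}$ to the degree. This proves (v).

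Theorem 2.2 shows that (v) implies (vi). Under (vi), a solution of LCP$(-e,-A)$ has $z\ge0$ and $Az<0$, which gives (iii). Clearly (iii) implies $(*)$.

Thus $(*)$ and (iii)–(vi) are equivalent. The matrix $A^T$ is also separated, and (iv) is unchanged by transposition. Applying these equivalences to $A^T$ adds (i) and (ii) to the list. □

REMARK 5.1. Question 4.1 of Mohan, Parthasarathy and Sridhar (1994) asks whether $-A$ is a Q-matrix when $A$ has exact order 2 and belongs to their second category. For $n\ge5$, their Theorem 4.4 gives $v(A)<0$ for such matrices. So for $n\ge5$ the answer is yes, without the additional hypothesis in their Theorem 4.7.

## 6. Problems with many solutions

Our examples come from parametric linear programs with many breakpoints. Such programs are closely related to the polytopes with large shadows studied by Amenta and Ziegler (1999), and the reflections in Lemma 6.2 are in the spirit of Ben-Tal and Nemirovski (2001). The additional task here is to control the signs of all principal minors.

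In this section $k\ge2$ and $m=k-1$. For rational data, with $U$ of size $n\times m$, consider the convex piecewise linear function

$$\psi(t)=\min\{c^Tu:\ Uu\ge b+t\tau\}, \tag{6.1}$$

which is $+\infty$ where the program is infeasible. Call the program *admissible* if $n\ge k+2$ and

$$Uu\ge0\ \text{ only for }u=0,\qquad Uu^0>\tau\ \text{ for some }u^0. \tag{6.2}$$

LEMMA 6.1. *From an admissible program and a rational number $\gamma$, one can compute two LCPs in polynomial time. The first has a symmetric $n\times n$ P-matrix of exact order $k$. The second has a symmetric $(n+1)\times(n+1)$ N-matrix of exact order $k$. Each has the following properties.*

(a) *It has no solution if there is no $t$ at which $t-\gamma$ is a subgradient of $\psi$.*

(b) *It has at least $\mu$ solutions if $\psi'(t)+\gamma-t$ takes nonzero values of alternating sign at $\mu+1$ successive points of differentiability in the interior of the domain of $\psi$.*

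PROOF. Let $V=(i^{j-1})$ be the $n\times(m+1)$ Vandermonde matrix. For $\theta>0$, put $[U_\theta,\tau_\theta]=[U,\tau]+\theta V$ and $\delta=\theta^{2m+3}$. Define

$$M=\delta^{-1}U_\theta U_\theta^T+\delta I-\tau_\theta\tau_\theta^T,\qquad p=-\delta^{-1}U_\theta c-\gamma\tau_\theta-b .$$

With auxiliary variables $u$ and $t$, the problem LCP$(p,M)$ reads

$$\delta u+c=U_\theta^Tz,\qquad w=U_\theta u-t\tau_\theta-b+\delta z\ge0,\qquad z\ge0,\qquad w^Tz=0, \tag{6.3}$$

$$t=\gamma+\tau_\theta^Tz. \tag{6.4}$$

In Steps 1–3 we let $\theta\to0$.

*Step 1. The matrix $M$.* Every maximal minor of $U_\theta$ is a polynomial in $\theta$ of degree exactly $m$. So every $m\times m$ submatrix of $U_\theta$ has least singular value at least a positive constant times $\theta^m$. It follows that the principal submatrices of $M$ of order at most $m$ are positive definite.

Similarly, every $(m+1)\times(m+1)$ submatrix of $[U_\theta,\tau_\theta]$ has least singular value at least $\kappa\theta^{m+1}$, for some $\kappa>0$. On any $m+1$ coordinates there is a unit vector $x$ with $U_\theta^Tx=0$. It satisfies

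$$x^TMx\le\delta-\kappa^2\theta^{2m+2}<0.$$

Each principal submatrix of $M$ is a positive definite matrix minus a matrix of rank at most one, so it has at most one nonpositive eigenvalue. Hence all principal minors of order greater than $m$ are negative.

We also have $v(M)<0$. By (6.2) and Stiemke's theorem, $U$ has rank $m$, and there is $x^0>0$ with $U^Tx^0=0$. Since $Uu^0>\tau$, we may scale $x^0$ so that $\tau^Tx^0=-1$. Choose $x\to x^0$ with $U_\theta^Tx=-\delta u^0$. Then $Mx\to\tau-Uu^0<0$, and $M$ is symmetric.

*Step 2. Property* (a). Suppose (6.3) and (6.4) have solutions along a sequence $\theta\to0$. If $(u,t,z)$ were unbounded, dividing by its norm would give a nonzero limit point with

$$U^Tz=0,\qquad t=\tau^Tz,\qquad z\ge0,\qquad Uu\ge t\tau,\qquad z^T(Uu-t\tau)=0.$$

The last equation says $t^2=0$. Then $z^T(Uu^0-\tau)=0$ and $Uu\ge0$. By (6.2), $z=0$ and $u=0$, a contradiction.

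So a subsequence converges. In the limit, $u$ and $z$ are optimal for (6.1) and its dual. Therefore $t-\gamma=\tau^Tz$ is a subgradient of $\psi$ at $t$.

*Step 3. Property* (b). For fixed $t$, system (6.3) is an LCP with a positive definite matrix. It has a unique solution $z(t)$, continuous in $t$. The solutions of LCP$(p,M)$ correspond bijectively to the zeros of $\gamma+\tau_\theta^Tz(t)-t$. By the intermediate value theorem, it suffices to show that $\tau_\theta^Tz(t)\to\psi'(t)$ at each of the given points.

At such a point, (6.2) provides $\bar u$ with $U\bar u>b+t\tau$. Complementarity gives

$$0=z^T(U_\theta\bar u-t\tau_\theta-b)+(\delta u+c)^T(u-\bar u)+\delta\|z\|^2,$$

so $\|z\|=O(1+\|u\|)$. If $u$ were unbounded, dividing the inequality $w\ge0$ by $\|u\|$ would give a unit vector $u^*$ with $Uu^*\ge0$, contrary to (6.2). Hence $(u,z)$ is bounded. Its limit points are primal and dual optimal, which proves the required convergence.

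*Step 4. Choice of $\theta$.* The minors of $\delta[M,p]$ are polynomials in $\theta$ whose degrees and coefficient lengths are polynomially bounded in the input length. By Cauchy's bound on roots, we can write down $\theta_0>0$ of polynomial length such that each of these minors has constant sign on $(0,\theta_0]$. Their signs determine the number of solutions, by Cramer's rule. They also determine the sign of $v(M)$, by Theorem 5.1(iv). Thus the conclusions of Steps 1–3 hold at $\theta_0$.

Put $A=M^{-1}$ and $q=-M^{-1}p$. This exchanges $w$ and $z$ in every solution. By Jacobi's formula for the minors of an inverse, $A$ is a P-matrix of exact order $m+1=k$. If $x>0$ and $Mx<0$, then $A(-Mx)<0$, so $v(A)<0$.

*Step 5. The N-matrix.* Put $h=(\lambda,\lambda^2,\dots,\lambda^n)^T$ with $\lambda\ge1$, and choose $q_0>\max_i|q_i|$. Using a new index $0$, define

$$A'=\begin{pmatrix}-1&h^T\\ h&A-hh^T\end{pmatrix},\qquad q'=\begin{pmatrix}q_0\\ q-q_0h\end{pmatrix}.$$

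The principal minor of $A'$ on $\{0\}\cup J$ is $-\det A_{JJ}$. For nonempty $J\subseteq[n]$, the minor on $J$ is

$$\det A_{JJ}-h_J^T\operatorname{adj}(A_{JJ})h_J.$$

As a polynomial in $\lambda$, it has leading coefficient $-\det A_{J'J'}$, where $J'=J\setminus\{\max J\}$. So for a large $\lambda$ of polynomial length, $A'$ is an N-matrix of exact order $k$.

The equations of LCP$(q',A')$ can be written as

$$w_0=q_0-z_0+h^Tz,\qquad w=q+Az-w_0h .$$

If a solution had $w_0>0$, then $z_0=0$ and $w_0\ge q_0$. This would give $Az>0$, contrary to $v(A)<0$. Hence $w_0=0$, and the solutions correspond bijectively to those of LCP$(q,A)$. □

LEMMA 6.2. *Let $S_1,\dots,S_d$ be finite nonempty sets of integers with $S_i=-S_i$. Suppose distinct elements of $S_i$ differ by at least $2\sum_{h>i}\max S_h$. Then*

$$F(t)=\sum_{a_1\in S_1,\dots,a_d\in S_d}|t-a_1-\dots-a_d|$$

*is the value of a program of the form (6.1), computable in polynomial time, with $2d-1$ variables and at most $2\sum_i|S_i|$ inequalities.*

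PROOF. Let $F_i$ be the analogous sum over $S_i,\dots,S_d$. Fix $i<d$, and put $P=\prod_{h>i}|S_h|$. The function $F_{i+1}$ is even and $P$-Lipschitz, and $F_{i+1}(x)=P|x|$ when $|x|\ge\sum_{h>i}\max S_h$.

List $S_i$ as $\alpha_1<\alpha_2<\cdots$, and put

$$\xi_l=(-1)^l(t-\alpha_l),\qquad \phi_l=P\sum_{j<l}(t-\alpha_j)+P\sum_{j>l}(\alpha_j-t),$$

$$G_i(t,x)=\max_l\big(\phi_l+P|x-\xi_l|\big).$$

Let $\alpha_l$ be nearest to $t$. The spacing hypothesis gives $F_i(t)=F_{i+1}(\xi_l)+\phi_l$. By the Lipschitz bound, $F_i(t)\le F_{i+1}(x)+G_i(t,x)$ for all $x$.

For every $j$,

$$\phi_j-\phi_{j+1}=P(\alpha_j+\alpha_{j+1}-2t),\qquad|\xi_j-\xi_{j+1}|=|\alpha_j+\alpha_{j+1}-2t|.$$

So at each step away from $l$, the value of $\phi$ falls by $P$ times the absolute change in $\xi$. Hence $G_i(t,\xi_l)=\phi_l$, and

$$F_i(t)=\min_x\big(F_{i+1}(x)+G_i(t,x)\big).$$

With $x_0=t$, it follows that $F(t)$ is the minimum of $g_1+\dots+g_d$ subject to

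$$g_i\ge G_i(x_{i-1},x_i)\quad(i<d),\qquad g_d\ge F_d(x_{d-1}).$$

Each $G_i$ is a maximum of $2|S_i|$ affine functions, and $F_d$ is a maximum of $|S_d|+1$ affine functions. □

We shall use one such program, or a positive multiple of the sum of two in separate variables, possibly with an unused variable added. Suppose there are $m$ variables $u_1,\dots,u_m$ in all. Given $t_0$, we *complete* the program by adding the $2m+1$ inequalities

$$t\ge t_0,\qquad \pm u_i\le\rho(1+t-t_0)\quad(1\le i\le m).$$

The optimal solutions found in Lemma 6.2 grow at most linearly in $t$, with constants of polynomial length. So for a large $\rho$ of polynomial length, the value is unchanged on $[t_0,\infty)$. The new inequalities give the first part of (6.2). For the second part, take $u^0$ with all $g_i$ large and its other coordinates zero, and increase $\rho$ if necessary.

THEOREM 6.1. *Let $k\ge2$ and $n\ge3k$. There are a symmetric $n\times n$ P-matrix $A$ of exact order $k$ and a vector $q$ such that LCP$(q,A)$ has at least*

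$$2\big(\lfloor n/k\rfloor-2\big)^{\lfloor k/2\rfloor}-1$$

*solutions. The same holds for N-matrices of exact order $k$.*

PROOF. Put $d=\lfloor k/2\rfloor$ and $\nu=\lfloor n/k\rfloor-2$. Let

$$O_\nu=\{-(\nu-1),-(\nu-3),\dots,\nu-1\},\qquad S_i=\nu^{d-i}O_\nu.$$

These sets satisfy the hypothesis of Lemma 6.2, and the sums $a_1+\dots+a_d$ run through $O_{\nu^d}$ once each. At each $a\in O_{\nu^d}$, the slope of $F$ jumps from $a-1$ to $a+1$. Hence $F'(t)-t=\pm\frac12$ at $t=a\pm\frac12$.

If $k$ is odd, add an unused variable, so that there are $k-1$ variables in either case. Complete the program with $t_0=-\nu^d$. It has at most $k\nu+2k-1\le n-1$ inequalities. Repeat one of them until there are $n$, or $n-1$ in the case of N-matrices. Now apply Lemma 6.1(b) with $\gamma=0$. □

COROLLARY 6.1. *Fix $k\ge1$. Over all $q$ and all $n\times n$ P-matrices of exact order $k$, the largest number of solutions of LCP$(q,A)$ is $\Theta(n^{\lfloor k/2\rfloor})$ as $n\to\infty$. The same holds for N-matrices of exact order $k$.*

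PROOF. Combine Theorems 4.1 and 6.1. For $k=1$ the lower bound is immediate, since $q=0$ has a solution. □

## 7. Algorithms and concluding remarks

For a matrix of exact order $k$, all solutions can be listed as follows.

- Each of the $O(n^{k-1})$ supports with more than $n-k$ elements requires one linear system.
- For a P-matrix of exact order $k$, the other solutions are found by solving an LCP with the P-matrix $A_{BB}$ for each $B$ of size $n-k$.
- For an N-matrix of exact order $k$, we test $z=0$ and use instead the P-matrices $A[\{i\},\bar B]$, $i\in B$.

If $A$ is symmetric, these P-matrices are positive definite, so each subproblem takes polynomial time (Kozlov, Tarasov and Khachiyan 1979). The total time is then $L^{O(k)}$, where $L$ is the input length.

The general LCP is NP-complete (Chung 1989), and global minimization of a quadratic function with one negative eigenvalue over a polyhedron is NP-hard (Pardalos and Vavasis 1991). The next theorem shows that mere solvability remains hard when the sign of every principal minor is prescribed as in Definition 1.1.

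THEOREM 7.1. *Consider the problem of deciding whether LCP$(q,A)$ has a solution, where the data are rational, of length $L$, and $A$ is known to be a symmetric P-matrix of exact order $k$.*

(i) *The problem is NP-hard when $k$ is part of the input.*

(ii) *Assuming the exponential time hypothesis, it has no algorithm with running time $f(k)L^{o(k)}$, for any function $f$.*

*Both statements also hold for symmetric N-matrices of exact order $k$.*

PROOF. We reduce from PARTITION: given nonnegative integers $\omega_1,\dots,\omega_{dg}$, decide whether some signed sum $\sum\pm\omega_j$ is zero. Divide the numbers into $d$ groups of size $g$. Let $\Omega_i$ be the total of group $i$, and put $\Omega=1+\sum_i\Omega_i$ and $\nu=2^g$.

Label the $\nu$ choices of signs within a group by the elements of $O_\nu$, giving opposite labels to opposite choices. Let $W_i(a)$ be the signed sum of group $i$ with label $a$. Define

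$$S_i^\pm=\{\Omega\nu^{d-i}a\pm W_i(a):\ a\in O_\nu\}.$$

These sets are symmetric about zero. Elements of $S_i^\pm$ with different labels differ by at least $2(\Omega\nu^{d-i}-\Omega_i)$, while

$$\sum_{h>i}\max S_h^\pm\le\Omega(\nu^{d-i}-1)+\sum_{h>i}\Omega_h .$$

So Lemma 6.2 applies and gives two functions $F^+$ and $F^-$. Let $\psi=\frac\Omega2(F^++F^-)$, and complete its program with $t_0=-\Omega\nu^d$. The result is admissible, with $k=4d-1$.

The choices of signs for all the numbers correspond bijectively to the elements $a\in O_{\nu^d}$. Let $W$ be the signed sum corresponding to $a$, so that $|W|<\Omega$. On the interval $[\Omega(a-1),\Omega(a+1)]$, the slope of $\psi$ starts at $\Omega(a-1)$ and rises by $\Omega$ at each of the points $\Omega a\pm W$. Writing $\psi'_+$ for the right derivative, the maximum of $\psi'_+(t)-t$ on this interval is

$$\max(|W|,\ \Omega-|W|).$$

This equals $\Omega$ if $W=0$, and is at most $\Omega-1$ otherwise. For $t\ge\Omega\nu^d$ we have $\psi'_+(t)\le t$.

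Take $\gamma=\frac12-\Omega$. If no signed sum is zero, then $\psi'_+(t)<t-\gamma$ throughout the domain, and the LCPs of Lemma 6.1 have no solution. If some signed sum is zero, then $\psi'(t)+\gamma-t$ takes both signs, and they have a solution.

With $g=1$ the reduction takes polynomial time, which proves (i).

In general, its running time and output length are polynomial in $2^g$ and in the length of the PARTITION instance, with an absolute exponent. Suppose an algorithm as in (ii) existed. Given $\eta>0$, fix $d$ sufficiently large and pad the instance with zeros. We could then solve PARTITION with $N$ numbers in time $2^{\eta N}$ times a polynomial in the input length. The standard reduction from 3-SAT produces a number of integers linear in the number of variables and clauses. By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), this contradicts the exponential time hypothesis. □

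The reduction uses exponentially large numbers, so it does not establish strong NP-hardness. It also says nothing about finding a solution when $A$ is known to be a Q-matrix. We do not know whether that problem reduces to polynomially many P-matrix problems when $k$ grows. Nor have we determined the leading constant in Corollary 6.1.
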